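# THE OPTIMAL UNIFORM RATE OF CONVERGENCE IN REGRESSION WITH A GIVEN ERROR SPECTRUM

Claude

*Autonomous unpublished manuscript*

Let $Y_t=\theta(\mathbf X_t)+e_t$, where $\theta$ is Hölder smooth on the unit cube of $R^d$ and the errors are independent of the design, with a known piecewise monotone spectral density. For an independent uniform design and Gaussian errors, we find the exact order, logarithm included, of the smallest $L_\infty$ error with which $\theta$ can be estimated up to an additive constant. It is the larger of the rate for noiseless data and Stone's rate with the error variance replaced by a Kolmogorov interpolation error depending on $n$. The upper bound needs only second moments and allows a class of mixing designs. For Lipschitz $\theta$ and differenced Gaussian white noise, the rate is $n^{-1/(d+1)}(\log n)^{1/(d+2)}$. For ARMA errors with a moving average root on the unit circle, we also show that the optimal rate on a compact depends on the smoothness of $\theta$ *outside* that compact.

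## 1. Introduction.

Let $(\mathbf X_t,Y_t)$, $t=0,\pm1,\dots,$ be a time series of the form

$$Y_t=\theta(\mathbf X_t)+e_t,$$

where $\mathbf X_t$ takes values in $\mathbf K=[0,1]^d$ and the errors are centered and independent of the design. The series is observed for $1\le t\le n$. Fix the compact $\mathbf C=[0,1/2]^d$ and put

$$\|g\|_\infty=\sup_{\mathbf x\in\mathbf C}|g(\mathbf x)|,\qquad \|g\|_*=\inf_{c\in R}\|g-c\|_\infty .$$

The seminorm $\|\cdot\|_*$ leaves out the level of $\theta$, whose estimation is essentially the classical problem of the mean of a stationary series. We write $a_n\sim b_n$ if $a_n/b_n$ stays between two positive constants.

DEFINITION 1.1. Let a model be given, and let $\|\cdot\|$ be one of the two losses above. A sequence $\delta_n$ is *attainable* if some estimators satisfy

$$\lim_{D\to\infty}\limsup_{n\to\infty}\ \sup P[\|\hat\theta_n-\theta\|>D\delta_n]=0 .$$

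It is a *lower rate* if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup P[\|\hat\theta_n-\theta\|\ge c\delta_n]\ge 1/4 .$$

The suprema are over the model. A sequence with both properties is the *optimal rate*.

For i.i.d. observations and smoothness $s$, Stone (1982) showed that the optimal uniform rate is $(n^{-1}\log n)^{s/(2s+d)}$. Truong and Stone (1992) and Tran (1993) proved that, for $s=1$, local averages keep this rate under mixing conditions. Masry (1996) and Hansen (2008) gave related results for other smoothers. In this literature the rate is called optimal because it is optimal for independent data. That leaves open the question of the optimal uniform rate for the time series actually at hand. We answer it for the model above.

Let $S$ be the spectral density of the errors, normalized so that $Ee_0^2=(2\pi)^{-1}\int_{-\pi}^{\pi} S\in(0,\infty)$. For $\varepsilon>0$ define

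$$\Phi(\varepsilon)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\varepsilon^2}{\varepsilon^2+S(\omega)}\,d\omega,\qquad \sigma^2(\varepsilon)=\frac{\varepsilon^2}{\Phi(\varepsilon)}. \tag{1.1}$$

By Kolmogorov (1941), $\sigma^2(\varepsilon)$ is the mean squared error of the best linear interpolation of one value from all the others, in a series with spectral density $S+\varepsilon^2$. Suppose $\theta$ has smoothness $s$ on $\mathbf C$ and smoothness $s_0\in(0,s]$ on $\mathbf K$. Let $\varepsilon_n$ be the unique solution of

$$n\,\Phi(\varepsilon_n)\,\varepsilon_n^{d/s_0}=1, \tag{1.2}$$

and put $\sigma_n=\sigma(\varepsilon_n)$. Under the conditions of Theorem 2.1, the optimal rate in $\|\cdot\|_*$ is

$$\delta_n=\max\left\{\Big(\frac{\sigma_n^2\log n}{n}\Big)^{s/(2s+d)},\ \Big(\frac{\log n}{n}\Big)^{s/d}\right\}. \tag{1.3}$$

The formula has a simple explanation. The error at time $t$ can be interpolated from the residuals at other times. Those residuals contain the part of $\theta$ that has not been estimated, which acts as white noise of size $\varepsilon_n$. They come from everywhere in $\mathbf K$, so $s_0$ enters the rate on $\mathbf C$.

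The closest earlier result is that of Yang (2001), on the $L_2$ minimax rate with a random design and dependent errors. Under his conditions it is the worse of the i.i.d. rate and a rate determined by the errors alone. Kulik and Raimondo (2009) and Kulik and Lorek (2011) studied estimation up to a constant under long memory. The latter paper also notes that antipersistent errors leave the rate of the kernel estimator unchanged. Xiao, Linton, Carroll and Mammen (2003) and Su and Ullah (2006) smoothed filtered pseudo-responses and reduced the variance by a constant factor. The second term in (1.3) is the rate for noiseless observations; see Bauer, Devroye, Kohler, Krzyżak and Walk (2017). We know of no earlier determination of the optimal uniform rate with a random design when $\int 1/S=\infty$.

Our estimator uses pseudo-responses of the same general kind. Its pilot is built by successive corrections on fresh data, as in the multilevel method of Krieg (2019). Its last step is a median of local fits, a device used in regression by Ben-Hamou and Guyader (2023) and, under mixing, by Lovas and Tukora (2026).

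The main difficulty is the lower bound. The unresolved part of $\theta$ is bounded, yet it must hide a signal of $(\log n)^{1/2}$ standard deviations as Gaussian noise would. We show that it is enough to hide a change in *one response at a time*. The proof uses a reversible Markov chain, in the spirit of Donsker and Varadhan (1975).

Section 2 states the assumptions and results. Sections 3 and 4 prove the upper and lower bounds. Two lemmas are proved in the Appendix.

EXAMPLE 1.1. Let the $\mathbf X_t$ be independent and uniform, and let $e_t=\eta_t-\eta_{t-1}$ with $\eta_t$ Gaussian white noise. The series is 1-dependent and has all moments. Suppose $\theta$ is Lipschitz on $\mathbf C$. If it is merely bounded elsewhere, which corresponds to the local smoothness assumption of Tran (1993), then Theorem 2.2 shows that his rate $(n^{-1}\log n)^{1/(d+2)}$ is optimal. If $\theta$ is Lipschitz on all of $\mathbf K$, the optimal rate in $\|\cdot\|_\infty$ is

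$$n^{-1/(d+1)}(\log n)^{1/(d+2)} .$$

The power of $n$ changes and the power of the logarithm does not. In particular, the uniform rate is not a power of $n^{-1}\log n$.

## 2. Assumptions and main results.

For $\beta>0$, the $\beta$-norm of a function is the largest of the suprema of its partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of the highest order. The $0$-norm is the supremum norm. Fix $M\ge1$.

ASSUMPTION 1. The function $\theta$ has $s_0$-norm at most $M$ on $\mathbf K$ and $s$-norm at most $M$ on $\mathbf C$. Denote this class by $\Theta(s,s_0)$.

ASSUMPTION 2. The design is strictly stationary, and $\mathbf X_0$ has a density $f$ with $M^{-1}\le f\le M$ on $\mathbf K$.

ASSUMPTION 3. (i) For $k\ge1$, $A\in\mathscr F(\mathbf X_t:t\le0)$ and $B\in\mathscr F(\mathbf X_t:t\ge k)$,

$$|P(A\cap B)-P(A)P(B)|\le Mk^{-3}P(A)P(B).$$

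(ii) For square integrable $g$ and finite real sequences $(x_t)$,

$$\operatorname{var}\sum x_tg(\mathbf X_t)\ge M^{-1}\sum x_t^2\,\operatorname{var}g(\mathbf X_0).$$

ASSUMPTION 4. (i) The errors are centered, are independent of the design, and satisfy

$$E\Big(\sum x_te_t\Big)^2\le\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum x_te^{it\omega}\Big|^2S(\omega)\,d\omega$$

for all finite real sequences.

(ii) Up to constant factors, $S$ equals a function $S_0$ that is monotone on each of finitely many intervals partitioning $[-\pi,\pi]$.

REMARK 2.1. Assumption 3 holds for independent designs. It also holds, for large $M$, for Markov chains whose transition density is bounded away from zero and infinity. For such chains (i) follows from geometric convergence of the transition densities. For (ii), condition on the even coordinates: the odd ones are then independent with densities bounded below. The same is true with the parities exchanged. Assumption 4(ii) covers ARMA, fractional ARMA and band-limited spectra with finitely many monotone pieces. No mixing condition is placed on the errors.

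THEOREM 2.1. *Let $0<s_0\le s$, and define $\delta_n$ by* (1.3).

(i) *Suppose Assumptions* 1–4 *hold, and that either $s_0=s$ or the $\mathbf X_t$ are independent. Then $\delta_n$ is attainable in $\|\cdot\|_*$, by an estimator that depends only on $d,s,s_0,M$ and $S$.*

(ii) *Let the $\mathbf X_t$ be independent, with a fixed density satisfying Assumption* 2, *and with $f\equiv1$ if $s>1$. Let the errors be centered, stationary and Gaussian, with an arbitrary spectral density $S$. Suppose that either $s_0=s$ or $\Phi(\varepsilon)=O(\varepsilon^a)$ as $\varepsilon\to0$ for some $a>0$. Then $\delta_n$ is a lower rate in $\|\cdot\|_*$ over $\Theta(s,s_0)$.*

For ARMA errors we can include the level of $\theta$ and the case $s_0=0$.

THEOREM 2.2. *Let the design be as in Theorem* 2.1(ii). *Let the errors be stationary Gaussian ARMA, with an autoregressive polynomial that has no zero on the unit circle. Let $\nu\ge1$ be the largest multiplicity of a zero of the moving average polynomial on the unit circle, and $\nu_0\ge0$ the multiplicity of the zero at $1$. For $s>0$ and $0\le s_0\le s$, the optimal rate over $\Theta(s,s_0)$ in $\|\cdot\|_\infty$ is*

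$$\Big(\frac{\log n}{n^{1+\gamma}}\Big)^{s/(2s+d)}+n^{-1/2-\nu_0},\qquad \gamma=\frac{(2\nu-1)s_0}{s_0+\nu d}. \tag{2.1}$$

*In $\|\cdot\|_*$ it is the first term of* (2.1).

REMARK 2.2. Let $s_0=s$ and let both parts of Theorem 2.1 apply. Then

$$\delta_n=\max\{\varepsilon_n(\log n)^{s/(2s+d)},\ (n^{-1}\log n)^{s/d}\},$$

and the proof of (i) applies to the supremum over all of $\mathbf K$. Since $\sigma^{-2}(\varepsilon)\uparrow(2\pi)^{-1}\int1/S$ as $\varepsilon\downarrow0$, Stone's rate is optimal exactly when $\int1/S<\infty$. If $S$ vanishes on an interval, the noiseless rate is optimal. If $S\sim\exp(-|\omega|^{-a})$, then $\Phi(\varepsilon)\sim(\log(1/\varepsilon))^{-1/a}$, and the noiseless rate is optimal exactly when $a\ge1+d/(2s)$.

REMARK 2.3. The estimator uses $S$, and the rates are in probability. We do not treat adaptation to an unknown spectrum, or errors that depend on the design. For a dependent design we prove only the upper bound, which is optimal over the class of designs in Assumptions 2 and 3.

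## 3. Preliminaries and proof of the upper bound.

Constants $c,C$ depend only on $d,s,s_0,M,S$ and may change from line to line. From now on $\|\cdot\|$ and $\|\cdot\|_1$ denote the $L_2$ and $L_1$ norms of a function on $\mathbf K$, and $|\cdot|$ is the Euclidean norm. On a block of $\ell$ consecutive times, $g(\mathbf X)$ is the vector with entries $g(\mathbf X_t)$, and $\mathbf 1$ is the vector of ones. Put $\bar g=g-Eg(\mathbf X_0)$.

By Jensen's inequality, $c\varepsilon^2\le\Phi(\varepsilon)\le1$ for $\varepsilon\le1$. Hence

$$n^{-s_0/d}\le\varepsilon_n\le Cn^{-s_0/(2s_0+d)},\qquad \varepsilon_n^2\le\sigma_n^2\le C. \tag{3.1}$$

We will repeatedly use a consequence of Assumption 3(i) with $k=1$:

(3.2) *Given the errors and the design before a block, the law of the design in the block is at most $1+M$ times its stationary law.*

Let $\Sigma$ be the $\ell\times\ell$ Toeplitz covariance matrix of $S$. Define

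$$W_0=\varepsilon^2(\Sigma+\varepsilon^2I)^{-1},\qquad W=W(\ell,\varepsilon)=W_0-\frac{W_0\mathbf 1\mathbf 1'W_0}{\mathbf 1'W_0\mathbf 1},\qquad m=\operatorname{tr}W .$$

LEMMA 3.1. *We have $W\mathbf 1=0$, $0\le W\le W_0\le I$, $(W_0)_{tt}\le\Phi(\varepsilon)$ and $m\ge\operatorname{tr}W_0-1$. Under Assumption* 4(i), *$E|We|^2\le\varepsilon^2m$.*

PROOF. Put $V=\Sigma+\varepsilon^2I$. Fourier inversion and the Cauchy–Schwarz inequality give $x_t^2\le (x'Vx)\,\Phi(\varepsilon)/\varepsilon^2$ for every vector $x$. This bounds $(V^{-1})_{tt}$. The last assertion follows from $WVW=\varepsilon^2W$. The others are immediate. □

LEMMA 3.2. *Suppose Assumption* 4(ii) *holds, and let $\eta>0$. There are constants $C_0,c_0>0$, depending also on $\eta$, such that $m\ge c_0\ell\Phi(\varepsilon)$ whenever $\varepsilon\le1$ and $\ell\Phi(\varepsilon)\ge C_0\varepsilon^{-\eta}$.*

PROOF. Fix a smooth nonzero function $\varphi$ supported in $[0,1]$, with $0\le\varphi\le1$. Repeated summation by parts gives, for every $A$,

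$$\Big|\sum_t\varphi(t/\ell)e^{it\omega}\Big|\le C_A\,\ell\,(1+\ell|\omega|)^{-A},\qquad|\omega|\le\pi. \tag{3.3}$$

Let $v_\omega$ have entries $\varphi(t/\ell)e^{it\omega}$, and put $b=|v_\omega|^2\ge c\ell$. Since $(2\pi)^{-1}\int v_\omega v_\omega^*\,d\omega\le I$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}W_0\ge\frac1{2\pi}\int v_\omega^*W_0v_\omega\,d\omega\ge\frac b{2\pi}\int\frac{\varepsilon^2\,d\omega}{\varepsilon^2+v_\omega^*\Sigma v_\omega/b}.$$

The ratio $v_\omega^*\Sigma v_\omega/b$ is an average of $S$ around $\omega$. By (3.3), for $u>0$ it is at most

$$C\sup_{|\lambda-\omega|\le u}S_0(\lambda)+C_Au^{-1}(\ell u)^{1-2A}.$$

Take $u=c_1\Phi(\varepsilon)$ with $c_1$ small, and $A$ with $\eta(2A-1)\ge4$. Since $\Phi(\varepsilon)\ge c\varepsilon^2$, the second term is at most $\varepsilon^2$ when $C_0$ is large.

On an interval of monotonicity, at distance more than $u$ from its ends, the supremum is $S_0(\omega+u)$ throughout or $S_0(\omega-u)$ throughout. Translating the variable of integration therefore loses length at most $2u$ per interval. Thus $\operatorname{tr}W_0\ge c\ell(\Phi(\varepsilon)-Cu)$. Choose $c_1$ and then $C_0$, and apply Lemma 3.1. □

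LEMMA 3.3. *Suppose Assumptions* 2 *and* 3(i) *hold, and let $\phi,g$ be square integrable.*

(i) $\operatorname{var}\sum x_t\phi(\mathbf X_t)\le C|x|^2\|\phi\|^2$.

(ii) *The variable $U=\sum_{t\ne u}W_{tu}\bar\phi(\mathbf X_t)\bar g(\mathbf X_u)$ satisfies*

$$|EU|\le Cm\|\phi\|_1\|g\|_1,\qquad \operatorname{var}U\le Cm\|\phi\|^2\|g\|^2 .$$

*For an independent design, $EU=0$.*

PROOF. Variables $\xi,\xi'$ separated by a time gap $k\ge1$ satisfy

$$|\operatorname{cov}(\xi,\xi')|\le Mk^{-3}E|\xi|\,E|\xi'|. \tag{3.4}$$

This proves (i). Together with $|W_{tu}|\le(W_{tt}+W_{uu})/2$, it bounds $EU$.

The variance of $U$ is a sum over $t\ne u$ and $t'\ne u'$. Each term is $W_{tu}W_{t'u'}$ times the sum of two products of covariances and a fourth cumulant. Use $2|W_{tu}W_{t'u'}|\le W_{tu}^2+W_{t'u'}^2$ and $\sum W_{tu}^2\le m$. It then suffices to bound, for fixed $t,u$, the sum of the absolute values over $t',u'$ by $C\|\phi\|^2\|g\|^2$. For the products of covariances this follows from (3.4).

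For the cumulant, note that no three of the four times coincide. By (3.4) and the Cauchy–Schwarz inequality, the mean absolute value of any subproduct of the four factors is at most $C$ times the product of their $L_2$ norms. Let $k\ge1$ be the largest gap between successive times. Replacing the factors after this gap by an independent copy makes the cumulant vanish. By (3.4), applied to each moment in the expansion of the cumulant, this replacement changes it by at most $Ck^{-3}\|\phi\|^2\|g\|^2$. At most $(6k+1)^2$ pairs $(t',u')$ have largest gap at most $k$. Summing over dyadic ranges of $k$ completes the proof. □

For a dyadic $h$, partition $\mathbf K$ into cubes of side $h$. Let $\Pi_h$ be the $L_2$ projection onto the functions that are polynomials of degree less than $s$ on each cube. Choose an orthonormal basis $(\phi_i)$ of its range, each element supported on one cube. Then

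$$\sum_i\phi_i^2\le Ch^{-d},\qquad|\theta-\Pi_h\theta|\le Ch^{s_0}\ \text{ on }\mathbf K,$$

and, for $h\le1/2$, $|\theta-\Pi_h\theta|\le Ch^s$ on the cubes contained in $\mathbf C$.

LEMMA 3.4. *Under Assumptions* 1–4 *with $s_0>0$, there is an estimator $\tilde\theta$, based on the first $[n/2]$ observations, such that $E\|\tilde\theta-\theta^\circ\|^2\le C\varepsilon_n^2$, where $\theta^\circ=\theta-\int\theta$.*

PROOF. Consider first one block and one matrix $W$ with $m>0$. Define a self-adjoint operator $\mathcal T$ by

$$\langle\phi,\mathcal Tg\rangle=m^{-1}E[\phi(\mathbf X)'Wg(\mathbf X)].$$

It annihilates constants. Expand $W$ in eigenvectors and use Assumption 3(ii) and Lemma 3.3(i). This shows that $M^{-2}\le\mathcal T\le C_1$ on functions with integral zero, where we may take $C_1\ge2$. On that space $I-\mathcal T/C_1$ has norm at most $1-\kappa$, with $\kappa=1/(M^2C_1)$.

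For a fixed $g$ put

$$U_g=m^{-1}\sum_i\phi_i\cdot\phi_i(\mathbf X)'W(g(\mathbf X)+e).$$

Since $W\mathbf 1=0$, we have $\int U_g=0$, and $\phi_i(\mathbf X)$ and $g(\mathbf X)$ may be centered. Given $e$, the mean of $U_g$ is $\Pi_h\mathcal Tg$. Apply Lemma 3.3(ii) to the off-diagonal terms, and Lemma 3.3(i) to the diagonal terms and the term in $e$. Since $\sum_i\bar\phi_i^2\le Ch^{-d}$, we obtain

$$E\big[\|U_g-\Pi_h\mathcal Tg\|^2\mid e\big]\le Cm^{-2}h^{-d}\big(m\|g\|^2+|We|^2\big). \tag{3.5}$$

Now let $\tau_k=(1-\kappa/4)^k$, and let $h_k$ be the largest dyadic number not exceeding $\tau_k^{1/s_0}$. Take consecutive blocks of lengths

$$\ell_k=\big\lceil A\tau_k^{-d/s_0}/\Phi(\tau_k)\big\rceil,\qquad k\ge0,$$

where $A$ is a large constant. On block $k$ use $W(\ell_k,\tau_k)$ and $h_k$. Lemma 3.2 with $\eta=d/(2s_0)$ gives $mh_k^d\ge cA$. Define

$$\theta_0=0,\qquad\theta_{k+1}=\theta_k+U_{g_k}/C_1,\qquad g_k=\theta^\circ-\theta_k .$$

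This is computable from the data, because $W(g_k(\mathbf X)+e)=W(Y-\theta_k(\mathbf X))$.

The partitions are nested, so $\theta_k$ is in the range of $\Pi_{h_k}$. Therefore

$$g_k-\Pi_{h_k}\mathcal Tg_k/C_1=\Pi_{h_k}(I-\mathcal T/C_1)g_k+(\theta-\Pi_{h_k}\theta).$$

Put $\Delta_k^2=E\|g_k\|^2$. By (3.2), (3.5) and Lemma 3.1,

$$\Delta_{k+1}\le(1-\kappa)\Delta_k+C\tau_k+CA^{-1/2}(\Delta_k+\tau_k).$$

Fix $A$ so that $CA^{-1/2}\le\kappa/2$. Then $\Delta_k\le C\tau_k$ for all $k$.

Let $j$ be the largest integer with $\sum_{k<j}\ell_k\le n/2$, and set $\tilde\theta=\theta_j$. Since $\Phi$ is nondecreasing,

$$n/2<\sum_{k\le j}\ell_k\le C\tau_j^{-d/s_0}/\Phi(\tau_j).$$

Comparison with (1.2) gives $\tau_j\le C\varepsilon_n$. □

PROOF OF THEOREM 2.1(i). Put $g=\theta-\tilde\theta$, $\mu=\int gf$ and $\bar g=g-\mu$. Lemma 3.4 gives $E\|\bar g\|^2\le C\varepsilon_n^2$. We will estimate $\theta-\mu$.

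Take $B=\lceil16\log n\rceil$ blocks of length $\ell=[n/(2B)]$ from the second half of the sample, and let $W=W(\ell,\varepsilon_n)$. By (1.2) and (3.1), Lemma 3.2 applies for large $n$. Hence

$$m\ge c\ell\Phi(\varepsilon_n),\qquad\sum_tW_{tt}^2\le m\Phi(\varepsilon_n)\le Cm^2/\ell .$$

Let $h$ be the smallest dyadic number with $h^s\ge A\delta_n$, where $A$ is a new large constant. By (1.3),

$$\ell h^d\ge cA^{d/s},\qquad\frac{\varepsilon_n^2}{mh^d}\le\frac{C\sigma_n^2\log n}{n\delta_n^{d/s}}\le C\delta_n^2. \tag{3.6}$$

Partition $\mathbf C$ into cubes of side $h$. Fix a block and a cube $Q$, and let $\phi$ be the vector of basis functions on $Q$. Define

$$\hat\Gamma=m^{-1}\sum_tW_{tt}\phi(\mathbf X_t)\phi(\mathbf X_t)',$$

$$\hat\beta=\hat\Gamma^{-1}m^{-1}\sum_t\phi(\mathbf X_t)\big\{W_{tt}\tilde\theta(\mathbf X_t)+\big(W(Y-\tilde\theta(\mathbf X))\big)_t\big\},$$

with $\hat\beta=0$ if $\hat\Gamma$ is singular. For $s\le1$, the fit $\phi'\hat\beta$ is a weighted local average of pseudo-responses. Let $\hat\theta_n(\mathbf x)$ be the median of $\phi(\mathbf x)'\hat\beta$ over the $B$ blocks.

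For the moment fix $g$ and $e$, and give the design in the block its stationary law. Then $E\hat\Gamma\ge M^{-1}I$, and by Lemma 3.3(i) each entry of $\hat\Gamma$ has variance at most $C/(\ell h^d)$. Fix $A$ so large that $\hat\Gamma\ge(2M)^{-1}I$ except with probability $1/(20(1+M))$.

Let $\beta$ be the coefficient vector of $\Pi_h\theta-\mu$ on $Q$. Using $W\mathbf 1=0$, we find

$$\begin{aligned}m\hat\Gamma(\hat\beta-\beta)={}&\sum_tW_{tt}\phi(\mathbf X_t)(\theta-\Pi_h\theta)(\mathbf X_t)+\sum_{t\ne u}W_{tu}\bar\phi(\mathbf X_t)\bar g(\mathbf X_u)\\&-E\phi(\mathbf X_0)\sum_uW_{uu}\bar g(\mathbf X_u)+\sum_t\bar\phi(\mathbf X_t)(We)_t .\end{aligned}$$

Each component of $\phi$ has $L_1$ norm at most $h^{d/2}$. Lemma 3.3 therefore gives

$$h^{-d/2}E|\hat\Gamma(\hat\beta-\beta)|\le C\Big(h^s+\|\bar g\|+\frac{\|\bar g\|+m^{-1/2}|We|}{(mh^d)^{1/2}}\Big), \tag{3.7}$$

where the expectation is restricted to the event that $\hat\Gamma$ is nonsingular. The term $\|\bar g\|$ standing alone comes from $EU$, so it is absent for an independent design. If $s_0=s$, we have $\varepsilon_n\le\delta_n$.

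Let $D\ge1$. Call a block *eligible* if $|We|\le D\varepsilon_nm^{1/2}$. By Markov's inequality, with probability at least $1-C/D^2$ we have $\|\bar g\|\le D\varepsilon_n$ and at least nine tenths of the blocks are eligible. Condition on the errors and on the first half of the design, and suppose this event occurs.

By (3.2), (3.6), (3.7) and Markov's inequality, an eligible block satisfies

$$\sup_Q|\phi'\hat\beta-(\theta-\mu)|\le CD\delta_n \tag{3.8}$$

with conditional probability at least $9/10$, given the earlier blocks. By the Azuma–Hoeffding inequality, the probability that more than $B/10+B/4$ eligible blocks violate (3.8) is at most $e^{-B/8}\le n^{-2}$. Otherwise (3.8) holds for more than half of all blocks, and hence for the median. There are at most $n$ cubes, so

$$P\big[\|\hat\theta_n-(\theta-\mu)\|_\infty>CD\delta_n\big]\le C/D^2+1/n.\qquad\square \tag{3.9}$$

## 4. Preliminaries and proof of the lower bound.

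Let $\mathbf u_t$ be the $t$th unit vector of $R^n$. For a density $p$ on $R^n$ put

$$H_t^2(x)=\int\big(p^{1/2}(y+x\mathbf u_t)-p^{1/2}(y)\big)^2dy .$$

The next lemma passes from shifts of one coordinate to a random shift of many. It makes no assumption about the dependence among the coordinates.

LEMMA 4.1. *Let $p$ be a positive density with $\int p|\log p|<\infty$. Let $Z_1,\dots,Z_n$ be independent and symmetric, with $P[Z_t\ne0]\le1/2$. Put*

$$\Lambda(y)=E\min\{1,\ p(y+Z)/p(y)\}.$$

*Then*

$$\int p(y)\log\frac1{\Lambda(y)}\,dy\le8\sum_tEH_t^2(Z_t)+\log2 .$$

The proof is in the Appendix. In the rest of this section the design and errors are as in Theorem 2.1(ii). The $n\times n$ covariance matrix $\Sigma$ is positive definite, since $\int S>0$.

For each cube $Q\subset\mathbf K$ of side $h$ we need a function $\chi_Q$, supported in its interior, with the following properties:

(a) $|\chi_Q|\le1$, and both values $\pm1$ are attained.

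(b) $\chi_Q(\mathbf X_0)$ is symmetrically distributed, and $P[|\chi_Q(\mathbf X_0)|\ge1/2]\ge ch^d$.

(c) For nonoverlapping cubes of side $h$, numbers $|x_Q|\le1$ and $\beta\in\{s_0,s\}$, the function $c_*h^\beta\sum x_Q\chi_Q$ has $\beta$-norm at most $M/3$. Here $c_*\in(0,1]$ is a constant.

If $f\equiv1$, rescale a smooth odd function. If $s\le1$, take two disjoint balls of radius $h/5$ inside $Q$, with centers $\mathbf x_\pm$. Put $F_\pm(u)=P[|\mathbf X_0-\mathbf x_\pm|\le u]$ and $v=\min F_\pm(h/5)$, and set

$$\chi_Q(\mathbf x)=\big(1-F_+(|\mathbf x-\mathbf x_+|)/v\big)^+-\big(1-F_-(|\mathbf x-\mathbf x_-|)/v\big)^+ .$$

This function has Lipschitz constant at most $C/h$. The variable $\chi_Q(\mathbf X_0)$ is nonzero with probability $2v\sim h^d$, and is then uniform on $[-1,1]$. So (a)–(c) hold.

Our priors have the form

$$\theta=\sum_{j=1}^B\omega_j\,r\chi_{Q_j}+\sum_k\xi_k\psi_k,\qquad r=c_*h^s. \tag{4.1}$$

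Here $Q_1,\dots,Q_B$ partition $[0,1/4]^d$ into cubes of dyadic side $h$, and the $\omega_j$ are independent random signs. The $\xi_k$ are independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. The *nuisance functions* $\psi_k$ are finite in number and vanish on $\mathbf C$. We require the second sum in (4.1) always to have $s_0$-norm at most $2M/3$, so that $\theta\in\Theta(s,s_0)$. Put

$$\Psi=(\psi_k(\mathbf X_t))_{t,k},\qquad G=(\Sigma+\Psi\Psi')^{-1},\qquad T=\{1\le t\le n:\mathbf X_t\in\mathbf C\}.$$

LEMMA 4.2. *There is a constant $c_2>0$ with the following property. Suppose $h\to0$ and, for large $n$, with probability at least $9/10$,*

$$h^d\sum_{t\in T}\min(1,r^2G_{tt})\le c_2\log(1/h). \tag{4.2}$$

*Then $r$ is a lower rate in $\|\cdot\|_*$.*

PROOF. Condition on $T$ and on $(\mathbf X_t:t\notin T)$, and suppose (4.2) holds. The vector $\zeta=e+\Psi\xi$ is then independent of $\omega$ and of $(\mathbf X_t:t\in T)$. It is a Gaussian vector plus an independent bounded one, so its density $p$ satisfies the conditions of Lemma 4.1.

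With $z=xG\mathbf u_t$ we have $x\mathbf u_t=\Sigma z+\Psi\Psi'z$. Thus a shift of $\zeta$ by $x\mathbf u_t$ is produced by shifting $e$ by $\Sigma z$ and $\xi$ by $\Psi'z$. The square root of the density of $\xi_k$ has a derivative with squared $L_2$ norm $\pi^2/4$. Squared Hellinger distance is subadditive over products and does not increase under mappings. Hence

$$H_t^2(x)\le\min\{2,\ z'\Sigma z/4+\pi^2|\Psi'z|^2/4\}\le3\min(1,x^2G_{tt}). \tag{4.3}$$

The likelihood ratio for reversing the $j$th sign is

$$L_j=p\big(\zeta+2r\omega_j\chi_{Q_j}(\mathbf X)\big)/p(\zeta).$$

Let $\mathscr F_j$ be generated by $\omega$ and by the times and positions of the design points in $Q_1,\dots,Q_j$. Given $\mathscr F_{j-1}$, the coordinates of the shift in $L_j$ are independent and symmetric, and they are independent of $\zeta$. Each is nonzero with probability at most $Ch^d$, because $\mathbf C\setminus[0,1/4]^d$ has probability bounded below.

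Put $\Lambda_j=E[\min(1,L_j)\mid\zeta,\mathscr F_{j-1}]$. Lemma 4.1, (4.2) and (4.3) show that, for $c_2$ small,

$$E\log(1/\Lambda_j)\le(\log B)/40+\log2 .$$

By Jensen's inequality the same bound holds for the average of the $\Lambda_j$. Markov's inequality then gives $\sum_j\Lambda_j\ge2^{-10}B^{3/4}$ with probability at least $9/10$. The sum $\sum_j(\min(1,L_j)-\Lambda_j)$ is a martingale with variance at most $B$. Consequently

$$\sum_jL_j\ge2^{-11}B^{3/4}$$

with probability at least $9/10-o(1)$.

On this event the posterior probability of the true $\omega$ is at most $u=2^{11}B^{-3/4}$. For any estimator $\hat\omega$, the probability that $\hat\omega=\omega$ and that $\hat\omega$ has posterior probability at most $u$ is at most $u$. Removing the conditioning, we get $P[\hat\omega=\omega]\le1/5+o(1)$.

Different values of $\omega$ give functions at distance at least $2r$ in $\|\cdot\|_*$. So an estimator with loss less than $r$ would recover $\omega$. □

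We now choose the nuisance functions, for $s_0>0$. Put $w=\Phi(\varepsilon_n)$, and let $A$ be a large constant. Partition $[1/2,3/4]^d$ into $N$ dyadic cubes of side $h_0$, with $N$ as small as possible subject to $N\ge Anw$. The *coarse family* consists of the functions $a\chi_Q$ on these cubes, where $a=c_*h_0^{s_0}$. By (1.2), for fixed $A$,

$$a\le\varepsilon_n,\qquad a\sim\varepsilon_n,\qquad N/a^2\sim n/\sigma_n^2. \tag{4.4}$$

When $s_0<s$ we add a *fine family*. It is formed in the same way on $[3/4,1]^d$, with $N_1\sim N\log^3n$ cubes and amplitude $a_1\sim a(\log n)^{-3s_0/d}$.

LEMMA 4.3. *If $A$ is large enough, then for large $n$, with probability at least $19/20$,*

$$J:=\sum_{t\in T}\min(1,a^2G_{tt})\le N .$$

PROOF. We use the leave-one-column-out identity familiar from random matrix theory. The nuisance functions are centered and have disjoint supports, so $E\Psi\Psi'=bI$ with $b\le\varepsilon_n^2$. Matrix inversion is convex. Hence, by Lemma 3.1,

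$$E\operatorname{tr}\Psi'G\Psi=n-E\operatorname{tr}\Sigma G\le\operatorname{tr}b(\Sigma+bI)^{-1}\le nw. \tag{4.5}$$

Let $y_k=\psi_k(\mathbf X)$ be a coarse column, belonging to the cube $Q$. Define $G_k$ as $G$ with this column omitted. Then $G_k\ge G$, and

$$y_k'Gy_k=\frac{\alpha_k}{1+\alpha_k},\qquad\alpha_k=y_k'G_ky_k .$$

Condition on $T_k=\{t:\mathbf X_t\in\mathbf C\cup Q\}$ and on the design points with $t\notin T_k$. This fixes $G_k$. The entries of $y_k$ on $T_k$ are independent and symmetric, and each has modulus at least $a/2$ with probability at least $c/N$. Let $I_t$ be the indicator of that event, and put

$$x_t=\min(1,a^2(G_k)_{tt}),\qquad V=\sum_{t\in T_k}I_tx_t .$$

Given also the moduli of the entries, $\alpha_k$ is the squared norm of a sum of vectors with independent random signs. Its mean is at least $V/4$, and its second moment is at most three times its squared mean. The Paley–Zygmund inequality gives $\alpha_k\ge V/8$ with conditional probability at least $1/12$.

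Averaging over the moduli, and using $1-e^{-x}\ge x/2$ on $[0,1]$, we have conditionally

$$E\min(1,V)\ge1-Ee^{-V}\ge1-\exp\Big(-cN^{-1}\sum_{t\in T_k}x_t\Big).$$

Since $\sum_{T_k}x_t\ge J$, it follows that $E\,y_k'Gy_k\ge cP[J>N]$, with $c$ independent of $A$. Sum over the $N$ coarse columns and use (4.5). This gives $P[J>N]\le1/(cA)$. □

LEMMA 4.4. *Suppose $s_0<s$, and that $\Phi$ satisfies the power bound in Theorem* 2.1(ii). *Then $P[\max_ta^2G_{tt}\le1]\to1$.*

The proof, which uses the fine family, is in the Appendix.

PROOF OF THEOREM 2.1(ii). First use no nuisance functions, and let $h^d$ be of the order of a small constant times $n^{-1}\log n$. The sum in (4.2) is at most $n$, so (4.2) holds. Thus $(n^{-1}\log n)^{s/d}$ is a lower rate.

Next use the nuisance functions just constructed. Let $h$ be the largest dyadic number with

$$h^{2s+d}\le c_3\,\sigma_n^2\,n^{-1}\log n .$$

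By (3.1), $\log(1/h)\sim\log n$. We claim that, with probability tending to one,

$$\sum_{t\in T}\min(1,r^2G_{tt})\le(r/a)^2J .$$

If $s_0=s$, this holds because $r/a\sim(\log n)^{s/(2s+d)}\to\infty$. If $s_0<s$, it holds by Lemma 4.4.

By Lemma 4.3 and (4.4), the left side of (4.2) is therefore at most

$$Ch^{2s+d}n/\sigma_n^2\le Cc_3\log n$$

with probability at least $9/10$ for large $n$. Choose $c_3$ small and apply Lemma 4.2. Both terms in (1.3) are lower rates, and so is their maximum. □

PROOF OF THEOREM 2.2. The spectral density is piecewise monotone, and integration near its zeros gives $\Phi(\varepsilon)\sim\varepsilon^{1/\nu}$. For $s_0>0$ it follows that

$$\varepsilon_n\sim n^{-\nu s_0/(s_0+\nu d)},\qquad\sigma_n^2\sim n^{-\gamma}.$$

The first term in (1.3) dominates, and Theorem 2.1 gives the assertion about $\|\cdot\|_*$.

Let $s_0=0$. The proof of (3.9) applies with $\tilde\theta=0$, $\varepsilon_n=1$ and $\sigma_n=\sigma(1)$, and gives the upper bound. For the lower bound, let $b(z)=\sum_{j=0}^qb_jz^j$, with $b_0=1$, be the factor of the moving average polynomial that collects its zeros on the unit circle. Since $S(\omega)\ge c|b(e^{i\omega})|^2$,

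$$\Sigma\ge cFF',\qquad\text{where }(Fx)_t=\sum_jb_jx_{t-j},\quad1\le t\le n. \tag{4.6}$$

Partition $\mathbf K\setminus\mathbf C$ into finitely many sets of probability at most $n^{-3}$, and take $M/3$ times their indicators as nuisance functions. With probability tending to one, no set contains two design points. Then $\Psi\Psi'$ is diagonal, with entries $M^2/9$ off $T$.

For $t\in T$, let $t+l+1,\dots,t+l+q$ be the first run of $q$ times after $t$ that avoids $T$. The variable $l$ has a geometric tail, uniformly in $t$ and $n$. Let $x_{t+j}$ be the $j$th Taylor coefficient of $1/b(z)$ for $0\le j\le l$, and let $x$ vanish elsewhere. These coefficients are $O((1+j)^{\nu-1})$, and $Fx-\mathbf u_t$ is supported on the run. Hence $\mathbf u_t=Fx+\Psi y$ for some $y$ with $|x|^2+|y|^2\le C(1+l)^{2\nu}$. By (4.6),

$$G_{tt}\le C(|x|^2+|y|^2)\le C(1+l)^{2\nu}.$$

So $\sum_{t\in T}G_{tt}\le Cn$ with probability at least $9/10$ for large $n$. Lemma 4.2 now gives the lower rate $(n^{-1}\log n)^{s/(2s+d)}$.

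It remains to treat the level, whose rate is classical [Adenstedt (1974)]. On the second half of the sample, take weights $v_t$ that sum to one and are proportional to the taper in (3.3). Put $\hat\mu=\sum v_t(Y_t-\tilde\theta(\mathbf X_t))$. Since $S(\omega)\le C|\omega|^{2\nu_0}$, Lemma 3.3(i) and (3.3) give

$$E(\hat\mu-\mu)^2\le C(\varepsilon_n^2/n+n^{-1-2\nu_0}).$$

Also $\varepsilon_n^2/n\le\sigma_n^2/n\le\delta_n^2$. By (3.9), $\hat\theta_n+\hat\mu$ attains (2.1).

Conversely, $Fx=\mathbf 1$ when $x_t$ is a suitable constant times $t^{\nu_0}$. By (4.6), $\mathbf 1'\Sigma^{-1}\mathbf 1\le Cn^{1+2\nu_0}$. The laws of the data under $\theta\equiv0$ and $\theta\equiv cn^{-1/2-\nu_0}$ are therefore within $1/2$ in total variation when $c$ is small. So $n^{-1/2-\nu_0}$ is a lower rate in $\|\cdot\|_\infty$. □

## APPENDIX

PROOF OF LEMMA 4.1. Let $\pi_t$ be the law of $Z_t$. For $x\ne0$ define

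$$q_t(y,x)=\frac{2p(y+x\mathbf u_t)}{p(y)+p(y+x\mathbf u_t)},$$

which is twice the acceptance probability of Barker (1965). Define $q_t(y,0)$ so that $\int q_t(y,x)\,\pi_t(dx)=1$. It is nonnegative, because $q_t\le2$ off zero and $\pi_t\{0\}\ge1/2$.

Let $\mathbb P$ be the law under which $y_0$ has density $p$ and is independent of $Z$. Let $\mathbb Q$ be the law under which $y_0$ has density $p$ and, successively, $Z_t$ is drawn from $q_t(y_{t-1},x)\pi_t(dx)$, where $y_t=y_{t-1}+Z_t\mathbf u_t$. The measure $p(y)q_t(y,x)\,dy\,\pi_t(dx)$ is invariant under $(y,x)\mapsto(y+x\mathbf u_t,-x)$. Hence every $y_t$ has density $p$ under $\mathbb Q$.

Writing $p_x=p(\cdot+x\mathbf u_t)$, we have for $x\ne0$

$$\int p(y)(q_t(y,x)-1)^2dy\le\int\frac{(p_x-p)^2}{p_x+p}\le2H_t^2(x).$$

By the Cauchy–Schwarz inequality, the atom at zero contributes no more to $\int(q_t-1)^2d\pi_t$ than the rest of the line does. Relative entropy is at most the chi-square divergence. So, by the chain rule, the relative entropy $\mathcal D$ of $\mathbb Q$ with respect to $\mathbb P$ satisfies

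$$\mathcal D\le4\sum_t\int H_t^2\,d\pi_t. \tag{A.1}$$

Put $L=p(y_n)/p(y_0)$. Jensen's inequality, applied conditionally on $y_0$, gives

$$\int p\log(1/\Lambda)\le\mathcal D+E_{\mathbb Q}\log^-L. \tag{A.2}$$

Under $\mathbb Q$, the variables $\log p(y_0)$ and $\log p(y_n)$ are integrable and have the same law. Also $E_{\mathbb P}L=1$. A second use of Jensen's inequality gives

$$E_{\mathbb Q}\log^-L=E_{\mathbb Q}\log^+L\le E_{\mathbb Q}\log(1+L)\le\mathcal D+\log E_{\mathbb P}(1+L)=\mathcal D+\log2 .$$

Combine this with (A.1) and (A.2). □

For Lemma 4.4 we use the upper bound in Theorem I of Tropp (2016).

LEMMA A.1. *Let $R_k$ be finitely many independent, centered, symmetric random $n\times n$ matrices, $n\ge2$. For an absolute constant $C$,*

$$E\Big\|\sum R_k\Big\|_{op}\le C\Big(\log n\,\Big\|\sum ER_k^2\Big\|_{op}\Big)^{1/2}+C\log n\,\Big(E\max_k\|R_k\|_{op}^2\Big)^{1/2}.$$

PROOF OF LEMMA 4.4. By (3.1) and the hypothesis on $\Phi$, $w\le n^{-c}$ for large $n$. Let $\Psi_1$ consist of the fine columns. Then $E\Psi_1\Psi_1'=bI$ with $b\sim a_1^2$. Put $R=b^{1/2}(\Sigma+bI)^{-1/2}$. By Lemma 3.1, $R^2\le I$ and $(R^2)_{tt}\le w$. We show that

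$$\|R(\Psi_1\Psi_1'/b-I)R\|_{op}\to0\quad\text{in probability}. \tag{A.3}$$

Let $D$ be the diagonal part of $\Psi_1\Psi_1'/b$. Its entries are independent and bounded, with mean one. Apply Lemma A.1 to the matrices $(D_{tt}-1)R\mathbf u_t\mathbf u_t'R$. Each has norm at most $Cw$, and so does the sum of their mean squares. Hence $\|R(D-I)R\|_{op}\to0$ in probability.

Since $n/N_1\sim1/(w\log^3n)$ grows at least as a power of $n$, with probability tending to one every fine cube contains at most $Cn/N_1$ design points. On this event each column of $\Psi_1$ has at most that many nonzero entries. Condition on the moduli of the entries of $\Psi_1$, and suppose this bound holds.

The columns $y_k$ of $b^{-1/2}R\Psi_1$ are now independent sums of vectors with random signs. They satisfy

$$\sum_kEy_ky_k'=RDR,\qquad E|y_k|^2\le Cwn/N_1\le C\log^{-3}n .$$

By the Cauchy–Schwarz inequality and the fourth moment bound used in Lemma 4.3,

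$$E|y_k|^2y_ky_k'\le3E|y_k|^2\,Ey_ky_k' .$$

Khintchine's inequality with exponent of order $\log n$, together with $N_1\le n$, gives

$$(E\max_k|y_k|^4)^{1/2}\le C\log^{-2}n .$$

Lemma A.1 therefore gives $E\|\sum_ky_ky_k'-RDR\|_{op}\le C/\log n$. This proves (A.3).

When the norm in (A.3) is at most $1/2$, we have $\Sigma+\Psi_1\Psi_1'\ge(\Sigma+bI)/2$. Then, for every $t$,

$$a^2G_{tt}\le2a^2w/b\le Cw(\log n)^{6s_0/d}\to0.\qquad\square$$
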